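# Gaussian Process limits beyond IID weights: a short proof by matching, and the role of row sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Nait Saada, Naderi and Tanner state that wide networks with exchangeable, uncorrelated ("Pseudo-iid") weights converge to the same Gaussian Process as networks with independent weights. We show that this statement is false as printed, even for ReLU with one hidden layer, and give a short proof of its sharp form. The limit holds if and only if, at each layer, the incoming activations are asymptotically centered or the row sums of the weight matrix are asymptotically independent Gaussians. This condition is automatic for odd activations, and for IID, orthogonal, low-rank and structured sparse weights. The proof matches the activations to an independent sample and expands one characteristic function. It invokes no central limit theorem and needs only second moments of the activations. It also covers convolutional networks.

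## 1 Introduction

The preactivations of a wide, randomly initialized network are approximately Gaussian, with a covariance computed recursively over the layers. This fact underlies both Bayesian inference with wide networks and the study of signal propagation. Nait Saada et al. (2024), henceforth NNT, introduced the Pseudo-iid class to extend it to dependent weights. Their main result, Theorem 1, asserts the Gaussian Process (GP) limit throughout this class when all hidden widths grow together.

Their proof imports an exchangeable central limit theorem (CLT), checks its moment hypotheses through fourfold expansions, and runs a separate induction on eighth moments. We replace these ingredients with one observation. The weights cannot detect a reordering of the incoming neurons, and after a suitable reordering those neurons are close to an independent sample. We may then *condition on the weights* and draw the independence from the activations.

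**Why does the statement need a correction?** The CLT used by NNT concerns infinite exchangeable sequences, whereas the columns of a Pseudo-iid matrix are only finitely exchangeable. Finite exchangeability does not force the sum of a row to be Gaussian, and the mean of the activations passes that sum to the next layer. Proposition 1 gives a counterexample, so the literal statement cannot be proved. Theorem 1 keeps NNT's class of weights and determines exactly when their conclusion holds. For networks without biases we also make explicit a continuity assumption that their proof uses. Appendix C shows that some such assumption is needed.

### 1.1 Related work

The GP limit goes back to Neal (1996) for one hidden layer, and to Lee et al. (2018) and Matthews et al. (2018) for deep networks. The last of these handles simultaneous growth through the exchangeable CLT of Blum et al. (1958), and NNT follow its strategy. For Gaussian weights, simpler arguments use characteristic functions (Bracale et al., 2021) or couplings (Basteri and Trevisan, 2022). Hanin (2023) treats general independent weights, with rates supplied by Balasubramanian and Ross (2025), Celli (2026) and Giovagnini et al. (2026). These later arguments rely on independence of the weights. Tsuchida et al. (2019) study priors built from infinite exchangeable arrays. We know of no other proof for the Pseudo-iid class, and of no earlier record of the obstruction described here.

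Our ingredients have classical sources. Approximating a permutation statistic in mean square by an independent sum is the method of Hájek (1961). Replacing the previous layer by its limit through an $L^2$ isometry is a step in Basteri and Trevisan (2022). Our matching lemma is a quadratic-cost form of the two-particle criterion for propagation of chaos (Sznitman, 1991). The distinction between finite and infinite exchangeability in the CLT appears in Chernoff and Teicher (1958). Chatterjee (2006, Theorem 1.2) shows that an exchangeable vector can be replaced by a Gaussian one provided its sample mean and variance are retained, and our counterexample has the form of his comparison vector. None of these results is assumed below.

### 1.2 Organization of the paper

Section 2 states the limits for fully connected and convolutional networks. Section 3 gives the counterexample and checks the row-sum condition for the standard initializations, and Section 4 concludes. Appendix A contains the whole proof of Theorem 1. Appendix B treats convolutions, and Appendix C discusses the activation.

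## 2 Gaussian Process behaviour and row sums

Consider the network

$$
h_i^{(\ell)}(x)=\sum_{j=1}^{N_{\ell-1}}W^{(\ell)}_{ij}z_j^{(\ell-1)}(x)+b_i^{(\ell)},\qquad z_j^{(\ell)}(x)=\phi\big(h_j^{(\ell)}(x)\big),\qquad z^{(0)}(x)=x, \tag{1}
$$

for $1\le\ell\le L+1$, with inputs in a countable set $\mathcal X\subseteq\mathbb R^{N_0}$. The weight matrices and bias vectors are mutually independent. The biases are IID $\mathcal N(0,\sigma_b^2)$ with $\sigma_b\ge0$.

The dimensions $N_0$ and $N_{L+1}$ are fixed, while the hidden widths $N_\ell[n]$ tend to infinity with $n$ at arbitrary rates. We usually suppress $n$, mark limiting objects with $[*]$, and write $\iota=\sqrt{-1}$.

**Definition 1 (Pseudo-iid, after NNT).** A sequence of random matrices $W$ with $N\to\infty$ columns is *Pseudo-iid* with parameter $\sigma^2>0$ if:

- (i) its law is invariant under permutations of the rows and of the columns;
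- (ii) $\mathbb EW_{ij}=0$ and $\mathbb E[W_{ij}W_{i'j'}]=\sigma^2N^{-1}\delta_{ii'}\delta_{jj'}$;
- (iii) $\mathbb E\big|\sum_ja_jW_{ij}\big|^8\le K_0|a|^8N^{-4}$ for a constant $K_0$ and all $a\in\mathbb R^N$;
- (iv) $N^2\,\mathbb E[W_{aj}W_{bj}W_{cj'}W_{dj'}]\to\sigma^4\delta_{ab}\delta_{cd}$ for all rows $a,b,c,d$ and all $j\ne j'$.

The network is in the *Pseudo-iid regime* if $W^{(1)}$ has IID $\mathcal N(0,\sigma_W^2/N_0)$ entries and the later matrices are Pseudo-iid with parameter $\sigma_W^2$.

NNT write (iii) as an equality. Our theorems allow the inequality and our counterexamples satisfy the equality, so both readings are covered.

The candidate limit $h_i^{(\ell)}[*]$ consists of centered GPs, independent over $i$, with kernels

$$
K^{(1)}(x,x')=\sigma_b^2+\frac{\sigma_W^2}{N_0}\langle x,x'\rangle,\qquad
K^{(\ell+1)}(x,x')=\sigma_b^2+\sigma_W^2\,\mathbb E\big[z_1^{(\ell)}(x)[*]\,z_1^{(\ell)}(x')[*]\big], \tag{2}
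$$

where $z[*]=\phi(h[*])$. We also need the mean activation

$$
m^{(\ell)}(x)=\mathbb E\,z_1^{(\ell)}(x)[*].
$$

**Definition 2 (Admissible activation).** A Borel function $\phi$ is *admissible* if it has a linear envelope, $|\phi(u)|\le c+M|u|$. When $\sigma_b=0$, and only then, we also require it to be continuous $\mathcal N(0,K^{(\ell)}(x,x))$-almost everywhere, for all $\ell\le L$ and $x\in\mathcal X$.

The last requirement is the hypothesis of the continuous mapping theorem, which NNT apply. Every continuous function satisfies it.

**Definition 3 (Gaussian row sums).** Put $S_i=\sum_jW_{ij}$. We say that $W$ has *Gaussian row sums* if $(S_1,\dots,S_k)\Rightarrow\mathcal N(0,\sigma^2I_k)$ for each fixed number $k$ of rows.

### 2.1 Fully connected networks

Convergence of random fields means convergence of their finite-dimensional distributions. On a countable index set this is the same as convergence in law for the product topology.

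**Theorem 1 (Sharp GP limit for fully connected networks).** *Let the network (1) be in the Pseudo-iid regime, with an admissible activation. The following are equivalent.*

*(a) For every $2\le\ell\le L+1$, the field $(i,x)\mapsto h_i^{(\ell)}(x)$ converges to the centered GP with covariance $\delta_{ii'}K^{(\ell)}(x,x')$.*

*(b) For every $2\le\ell\le L+1$, either $m^{(\ell-1)}$ vanishes on $\mathcal X$ or $W^{(\ell)}$ has Gaussian row sums.*

Statement (a) is the conclusion of NNT's Theorem 1. For odd $\phi$, every $m^{(\ell)}$ vanishes, so (a) holds for the entire Pseudo-iid class. This includes the $\tanh$ networks of their simulations.

### 2.2 Convolutional networks

Let $\mathcal I,\mathcal A\subset\mathbb Z^2$ be finite sets of pixels and of filter offsets. With $C_\ell$ channels at layer $\ell$, set

$$
h^{(\ell)}_{i,\nu}(X)=b_i^{(\ell)}+\sum_{j=1}^{C_{\ell-1}}\sum_{\alpha\in\mathcal A}U^{(\ell)}_{i,j,\alpha}\,z^{(\ell-1)}_{j,\nu+\alpha}(X),\qquad\nu\in\mathcal I.
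$$

Here $z^{(0)}=X$, $z^{(\ell)}=\phi(h^{(\ell)})$ on $\mathcal I$, and all activations are zero outside $\mathcal I$. Independence, biases and the growth of the hidden layers are as before.

Let $\widetilde U^{(\ell)}$ be the matrix with rows indexed by $(i,\alpha)$ and columns by $j$. Assume that $U^{(1)}$ has IID $\mathcal N(0,\sigma_W^2/C_0)$ entries. For $\ell\ge2$, assume that the law of $U^{(\ell)}$ is invariant under permutations of $i$ and of $j$, and that $\widetilde U^{(\ell)}$ satisfies (ii)–(iv) with parameter $\sigma_W^2$. NNT's Definition 4 implies these assumptions. The kernels are now

$$
\begin{aligned}
K^{(1)}_{\nu\nu'}(X,X')&=\sigma_b^2+\frac{\sigma_W^2}{C_0}\sum_{j,\alpha}X_{j,\nu+\alpha}X'_{j,\nu'+\alpha},\\
K^{(\ell+1)}_{\nu\nu'}(X,X')&=\sigma_b^2+\sigma_W^2\sum_\alpha\mathbb E\big[z^{(\ell)}_{1,\nu+\alpha}(X)[*]\,z^{(\ell)}_{1,\nu'+\alpha}(X')[*]\big].
\end{aligned}\tag{3}
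$$

**Theorem 2 (GP limit for convolutional networks).** *Let $\phi$ be admissible for the variances in (3). Suppose that, for each $\ell\ge2$, either the limiting activations of layer $\ell-1$ are centered or $\widetilde U^{(\ell)}$ has Gaussian row sums. Then every $h^{(\ell)}$ converges to the centered GP with covariance $\delta_{ii'}K^{(\ell)}_{\nu\nu'}(X,X')$.*

The sums in (3) run over common filter offsets, as weight sharing requires. NNT's printed formula instead sums over the intersection of two patches.

## 3 The row-sum condition in practice

### 3.1 A Pseudo-iid distribution without a Gaussian limit

**Proposition 1.** *There are Pseudo-iid matrices, with equality in (iii), that do not have Gaussian row sums. For these weights the GP limit fails at layer 2, both for $\phi\equiv1$ and for ReLU.*

*Proof.* Let $\xi$ have the five-point Gauss–Hermite law. It puts mass $8/15$ at $0$, mass $(7-2\sqrt{10})/60$ at each of $\pm\sqrt{5+\sqrt{10}}$, and mass $(7+2\sqrt{10})/60$ at each of $\pm\sqrt{5-\sqrt{10}}$. This law is symmetric with $\mathbb E\xi^2=1$, and $\xi^4=10\xi^2-15$ whenever $\xi\ne0$. Hence

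$$
\mathbb E\xi^4=10-7=3,\qquad\mathbb E\xi^6=30-15=15,\qquad\mathbb E\xi^8=150-45=105.
$$

So $\xi$ has the standard Gaussian moments up to order eight.

Take IID copies $\xi_i$ and, independently, IID standard Gaussians $g_{ij}$ with row averages $\bar g_i$. Define

$$
W_{ij}=\frac{g_{ij}-\bar g_i}{\sqrt N}+\frac{\xi_i}{N}.
$$

Condition (i) is clear. If the $\xi_i$ were standard Gaussians, $W$ would have IID $\mathcal N(0,1/N)$ entries, because a Gaussian sample mean is independent of the deviations from it. Conditions (ii)–(iv) involve only moments of degree at most eight. They therefore hold exactly as for that Gaussian matrix, with $\sigma^2=1$ and with equality in (iii) for $K_0=105$. Yet $S_i=\xi_i$ for every $N$.

Take $L=1$ and $W^{(2)}=W$. For $\phi\equiv1$ we get $h_i^{(2)}(x)=\xi_i+b_i^{(2)}$ at every width. Its characteristic function $e^{-\sigma_b^2t^2/2}\,\mathbb Ee^{\iota t\xi}$ is not Gaussian. For ReLU, $m^{(1)}(x)>0$ whenever $x\neq0$, so the limit fails by Theorem 1. ∎

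### 3.2 Examples with Gaussian row sums

One criterion covers all the families that NNT propose. Write $w_1,\dots,w_N\in\mathbb R^k$ for the columns of $W$ restricted to its first $k$ rows.

**Proposition 2.** *Let $W$ be column-exchangeable and satisfy (ii)–(iv). If $\mathbb E[w_j\mid w_1,\dots,w_{j-1}]=0$ for all $j$ and $k$, then $W$ has Gaussian row sums.*

*Proof.* We use the martingale CLT of McLeish (1974): a martingale difference array with $\mathbb E\max_jD_j^2\to0$ and $\sum_jD_j^2\to v$ in probability, for a constant $v>0$, satisfies $\sum_jD_j\Rightarrow\mathcal N(0,v)$. By (4) in Appendix A, it applies to $D_j=\langle s,w_j\rangle$ with $v=\sigma^2|s|^2$, for every nonzero $s\in\mathbb R^k$. ∎

The hypothesis holds if the columns are independent and centered conditionally on some auxiliary variable. It also holds if changing the sign of any one column preserves the law of $W$. Consequently, the Pseudo-iid members of the following families have the GP limit for *every* admissible activation.

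**IID weights.** The columns are independent and centered.

**Low-rank weights.** Let $W=CP$, where $P$ has IID centered entries and is independent of the frame $C$. Given $C$, the columns are independent and centered.

**Structured sparse weights.** Mask a matrix of IID centered entries, then permute its rows and columns at random. Given the mask and the permutations, the columns are independent and centered.

**Orthogonal weights and filters.** Haar measure is invariant under column sign changes. For NNT's orthogonal filters, obtained by reshaping a Haar matrix, change the signs of all columns belonging to one input channel.

**Infinitely exchangeable weights.** Suppose the $w_j$ extend to an infinite exchangeable sequence. By de Finetti's theorem they are conditionally IID. Their conditional mean $\theta$ vanishes, since $\mathbb E|\theta|^2=\mathbb E\langle w_1,w_2\rangle=0$.

### 3.3 Implications for the hypotheses

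NNT ask whether any of their conditions are redundant. Our proof uses (iii) only through $N\,\mathbb EW_{i1}^4\to0$, so this bound on single entries can replace it.

Their variant with a non-Gaussian first layer is also covered. If $W^{(1)}$ has IID rows from a fixed square-integrable law, the first activations are already IID and Lemma 3 below is immediate at that layer. One then computes $m^{(1)}$ and $K^{(2)}$ under that law.

## 4 Conclusion

Column exchangeability lets us reorder the activations, and uncorrelatedness lets us replace them by a nearby independent sample. Their fluctuations then contribute a Gaussian term, while their mean contributes a multiple of the row sums. This decomposition proves the GP limit for the low-rank, sparse and orthogonal networks that motivated the Pseudo-iid class, and identifies the members of the class for which it fails.

## A Proof of Theorem 1: fully connected networks

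Besides Lévy's continuity theorem and basic properties of weak convergence, we use two textbook facts.

- **Uniform integrability.** If integrable variables $X_n\ge0$ converge in law to $X$, they are uniformly integrable if and only if $\mathbb EX_n\to\mathbb EX<\infty$ (Billingsley, 1999, Theorems 3.5 and 3.6).
- **Lusin's theorem.** A Borel function on $\mathbb R$ agrees with some continuous function outside a set of arbitrarily small Lebesgue measure. We need this only for discontinuous $\phi$.

### A.1 Step 1: Matching with an independent sample

**Lemma 1.** *For each $n$, let $V_1,\dots,V_N\in\mathbb R^k$ be exchangeable, with $N\to\infty$. Let $Y_1,Y_2,\dots$ be IID and square-integrable. If $(V_1,V_2)\Rightarrow(Y_1,Y_2)$ and $|V_1|^2$ is uniformly integrable in $n$, then*

$$
\Delta_n:=\mathbb E\min_\pi\frac1N\sum_{j=1}^N|V_{\pi(j)}-Y_j|^2\longrightarrow0,
$$

*where the minimum is over permutations.*

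*Proof.* Fix $\varepsilon,R>0$. Take a grid of cubes of diameter $\varepsilon$, shifted so that $Y_1$ almost surely avoids their boundaries. Choose finitely many cubes $B_s$ whose probabilities $p_s=\mathbb P(Y_1\in B_s)$ sum to at least $1-\varepsilon$. Let $F_s$ and $F_s'$ be the fractions of $V_1,\dots,V_N$ and of $Y_1,\dots,Y_N$ lying in $B_s$. By exchangeability,

$$
\mathbb EF_s=\mathbb P(V_1\in B_s)\to p_s,\qquad
\mathbb EF_s^2=\mathbb P(V_1,V_2\in B_s)+O(1/N)\to p_s^2.
$$

Thus $F_s\to p_s$ in $L^2$, and likewise $F'_s\to p_s$.

Form $N\min(F_s,F_s')$ pairs $(V,Y)$ inside each $B_s$. Each costs at most $\varepsilon^2$. Pair the remaining points arbitrarily. Their expected fraction tends to $1-\sum_sp_s\le\varepsilon$, and each such pair costs at most

$$
2|V|^2+2|Y|^2\le4R+2|V|^2\mathbf 1_{|V|^2>R}+2|Y|^2\mathbf 1_{|Y|^2>R}.
$$

Therefore

$$
\limsup_n\Delta_n\le\varepsilon^2+4R\varepsilon+2\sup_n\mathbb E\big[|V_1|^2\mathbf 1_{|V_1|^2>R}\big]+2\,\mathbb E\big[|Y_1|^2\mathbf 1_{|Y_1|^2>R}\big].
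$$

Let $\varepsilon\to0$, then $R\to\infty$. ∎

### A.2 Step 2: Passing through the weights

Let $W$ be a column-exchangeable $k\times N$ matrix satisfying (ii)–(iv), with $k$ fixed. Denote its columns by $w_j$, and put $S=\sum_jw_j$ and $G=\sum_jw_jw_j^\top$. Then

$$
\mathbb E\max_j|w_j|^4\to0,\qquad G\to\sigma^2I_k\ \text{ in }L^2. \tag{4}
$$

Indeed, (iii) gives $\mathbb EW_{ij}^4\le\sqrt{K_0}\,N^{-2}$, so $\mathbb E\max_j|w_j|^4\le N\,\mathbb E|w_1|^4\to0$. Moreover $\mathbb EG_{ab}=\sigma^2\delta_{ab}$ by (ii), while the same fourth-moment bound and (iv) give

$$
\mathbb EG_{ab}^2=N\,\mathbb E[W_{a1}^2W_{b1}^2]+N(N-1)\,\mathbb E[W_{a1}W_{b1}W_{a2}W_{b2}]\to\sigma^4\delta_{ab}.
$$

For $\mu\in\mathbb R^k$, define

$$
\rho_n(\mu)=e^{\sigma^2|\mu|^2/2}\,\mathbb Ee^{\iota\langle\mu,S\rangle}.
$$

Note that $\rho_n(0)=1$, and that $S\Rightarrow\mathcal N(0,\sigma^2I_k)$ if and only if $\rho_n\to1$ pointwise.

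**Lemma 2.** *Let $V$ and $Y$ be as in Lemma 1, with $V$ independent of $W$, and let $\mu=\mathbb EY_1$. Then*

$$
\mathbb E\exp\Big(\iota\sum_j\langle w_j,V_j\rangle\Big)=\exp\Big(-\frac{\sigma^2}2\,\mathbb E|Y_1|^2\Big)\rho_n(\mu)+o(1).
$$

*Proof.* Take $Y$ independent of $(V,W)$. Let $\pi$ be the first minimizer in Lemma 1, in lexicographic order, so that $\pi$ depends only on $(V,Y)$. Conditioning on $(V,Y)$ gives two facts. By column exchangeability, $\sum_j\langle w_j,V_{\pi(j)}\rangle$ has the same law as $\sum_j\langle w_j,V_j\rangle$. By (ii),

$$
\mathbb E\Big|\sum_j\langle w_j,V_{\pi(j)}-Y_j\rangle\Big|^2=\sigma^2\Delta_n\to0.
$$

Since $t\mapsto e^{\iota t}$ is Lipschitz, we may replace $V_j$ by $Y_j$ at a cost of $o(1)$.

Now condition on $W$. The $Y_j$ are independent, so the conditional expectation is $\prod_j\chi(w_j)$, where $\chi$ is the characteristic function of $Y_1$. With $\Sigma=\operatorname{Cov}(Y_1)$, Taylor's formula at the origin reads

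$$
\chi(u)=\exp\Big(\iota\langle\mu,u\rangle-\tfrac12u^\top\Sigma u+o(|u|^2)\Big).
$$

By (4), $\max_j|w_j|\to0$ and $\sum_j|w_j|^2\to k\sigma^2$ in probability. So the expansion applies to every $w_j$ with probability tending to one, and the sum of the remainders tends to zero in probability. Also $\sum_jw_j^\top\Sigma w_j=\operatorname{tr}(\Sigma G)\to\sigma^2\operatorname{tr}\Sigma$. Hence

$$
\prod_j\chi(w_j)-e^{\iota\langle\mu,S\rangle}e^{-\sigma^2\operatorname{tr}\Sigma/2}\longrightarrow0\quad\text{in probability}.
$$

This difference is bounded by 2, so its expectation tends to zero. Finally, $\operatorname{tr}\Sigma=\mathbb E|Y_1|^2-|\mu|^2$. ∎

### A.3 Step 3: Passing through the activation

Consider the following two statements about layer $\ell$.

- $(\mathrm G_\ell)$: the field $h^{(\ell)}$ converges to $h^{(\ell)}[*]$.
- $(\mathrm M_\ell)$: for each $x$, the moment $\mathbb E\,h_1^{(\ell)}(x)^2$ is finite and tends to $K^{(\ell)}(x,x)$.

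**Lemma 3.** *Assume $(\mathrm G_\ell)$ and $(\mathrm M_\ell)$ for some $\ell\le L$. Fix inputs $x_1,\dots,x_d$ and put $Z_j=(z_j^{(\ell)}(x_p))_{p\le d}$. Then the $Z_j$ are exchangeable, $|Z_1|^2$ is uniformly integrable, and $(Z_1,Z_2)\Rightarrow(Z_1[*],Z_2[*])$.*

*Proof.* The rows of $(W^{(\ell)},b^{(\ell)})$ are exchangeable and independent of the previous layer, so the $Z_j$ are exchangeable. By $(\mathrm G_\ell)$ and $(\mathrm M_\ell)$, each $h_1^{(\ell)}(x_p)^2$ is uniformly integrable. The linear envelope transfers this property to $|Z_1|^2$.

If $\sigma_b=0$, or if $\phi$ is continuous, the convergence follows from the continuous mapping theorem. If $\sigma_b>0$, the independent Gaussian bias gives every preactivation a density bounded by $1/\sigma_b$, and the limiting preactivations obey the same bound. Replace $\phi$ by a continuous function that agrees with it outside a set of measure $\delta$. This changes $(Z_1,Z_2)$ with probability at most $2d\delta/\sigma_b$, for every $n$ and in the limit. Apply the continuous case and let $\delta\to0$. ∎

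### A.4 Step 4: Induction over the layers

The first layer has exactly its limiting law, so $(\mathrm G_1)$ and $(\mathrm M_1)$ hold. Let $2\le\ell\le L+1$, and assume $(\mathrm G_{\ell-1})$ and $(\mathrm M_{\ell-1})$. By (ii) and Lemma 3,

$$
\mathbb E\,h_1^{(\ell)}(x)^2=\sigma_b^2+\sigma_W^2\,\mathbb E\,z_1^{(\ell-1)}(x)^2\longrightarrow K^{(\ell)}(x,x),
$$

which is $(\mathrm M_\ell)$.

Fix inputs $x_1,\dots,x_d$ and real coefficients $(t_{ip})_{i\le k,\,p\le d}$. Let $w_j$ be the columns of the first $k$ rows of $W^{(\ell)}$, and set

$$
V_j=\Big(\sum_pt_{ip}\,z_j^{(\ell-1)}(x_p)\Big)_{i\le k},\qquad Y_j=V_j[*],\qquad\mu_i=\sum_pt_{ip}\,m^{(\ell-1)}(x_p).
$$

Each $V_j$ is a fixed linear image of the vector $Z_j$ in Lemma 3, applied at layer $\ell-1$. So $V$ and $Y$ satisfy the hypotheses of Lemma 1. By (1),

$$
T:=\sum_{i,p}t_{ip}\,h_i^{(\ell)}(x_p)=\sum_j\langle w_j,V_j\rangle+\sum_ib_i^{(\ell)}\sum_pt_{ip}.
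$$

The last term is an independent centered Gaussian with variance $\sigma_b^2\sum_i(\sum_pt_{ip})^2$. Lemma 2 and the recursion (2) therefore give

$$
\boxed{\ \mathbb Ee^{\iota T}=\exp\Big(-\frac12\sum_i\sum_{p,q}t_{ip}t_{iq}K^{(\ell)}(x_p,x_q)\Big)\,\rho_n(\mu)+o(1).\ } \tag{5}
$$

The first factor is the characteristic function of the proposed limit, and it is nonzero. By Lévy's theorem, $(\mathrm G_\ell)$ holds if and only if $\rho_n(\mu)\to1$ for every $\mu$ that arises in this way.

If $m^{(\ell-1)}$ vanishes on $\mathcal X$, only $\mu=0$ arises, and $(\mathrm G_\ell)$ holds. Otherwise every $\mu\in\mathbb R^k$ arises, and $(\mathrm G_\ell)$ holds exactly when $W^{(\ell)}$ has Gaussian row sums.

Thus, given $(\mathrm G_{\ell-1})$ and $(\mathrm M_{\ell-1})$, the statement $(\mathrm M_\ell)$ always holds and $(\mathrm G_\ell)$ is equivalent to the condition in (b) at layer $\ell$. Induction proves both implications of Theorem 1. ∎

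## B Proof of Theorem 2: convolutional networks

Treat a pair $(X,\nu)$ as an input and a channel as a neuron. The first layer is exactly Gaussian, and Lemma 3 holds with the same proof. For the inductive step, (ii) and Lemma 3 give

$$
\mathbb E\,h^{(\ell)}_{1,\nu}(X)^2=\sigma_b^2+\sigma_W^2\sum_\alpha\mathbb E\,z^{(\ell-1)}_{1,\nu+\alpha}(X)^2\longrightarrow K^{(\ell)}_{\nu\nu}(X,X).
$$

Lemma 2 does not require row exchangeability. For $T=\sum_{i\le k}\sum_pt_{ip}h^{(\ell)}_{i,\nu_p}(X_p)$, we may therefore apply it to the $k|\mathcal A|$ rows $(i,\alpha)$ of $\widetilde U^{(\ell)}$, with

$$
V_j=\Big(\sum_pt_{ip}\,z^{(\ell-1)}_{j,\nu_p+\alpha}(X_p)\Big)_{i\le k,\ \alpha\in\mathcal A}.
$$

This yields (5) with the kernel (3) and $\mu=\mathbb EV_1[*]$. Either alternative in the hypothesis gives $\rho_n(\mu)\to1$, which completes the induction. ∎

## C An example concerning the regularity of the activation

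Without biases, the linear envelope alone is insufficient even for IID weights. Take $\sigma_b=0$, $\sigma_W=1$ and $L=2$. Let the entries of $W^{(2)}$ and $W^{(3)}$ be IID copies of $\xi/\sqrt{N_{\ell-1}}$, with $\xi$ as in Proposition 1. These matrices are Pseudo-iid, with equality in (iii), and they have Gaussian row sums.

Let $\phi$ be the indicator of the transcendental numbers. For $x\ne0$, every $z_j^{(1)}(x)$ equals 1 almost surely. Each $h_i^{(2)}(x)$ is then a finite sum of algebraic numbers, so $z^{(2)}(x)=0$ and $h^{(3)}(x)=0$ at every width. However, $\phi=1$ almost everywhere, so (2) gives $K^{(3)}(x,x)=1$. The extra clause of Definition 2 for $\sigma_b=0$ therefore cannot simply be deleted.
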